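# Sequential Incentive Design Is Undecidable with Three Agent Types and PSPACE-Complete to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal pays a myopic agent of unknown type to steer it to a target in a Markov decision process, and wishes to minimize the largest expected payment over all types. Savas, Gupta, and Topcu proved that it is PSPACE-hard to decide whether this behavior modification problem has a solution within a given budget, and gave no upper bound. We prove that the problem is undecidable. It is complete for the recursively enumerable sets, even with three types and one fixed Markov decision process. With only two types, it is PSPACE-hard, and a decision procedure would settle the open target discounted-sum problem. In contrast, for any number of types, the optimal cost can be computed in polynomial space to any additive precision given in binary, and a matching lower bound holds already for constant precision. Finally, the exact problem is PSPACE-complete when no random transition lies on a cycle.

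## I. Introduction

Suppose that a retailer uses discounts to guide a customer through a series of purchases. The retailer knows that the customer fits one of a few profiles, and may adapt each discount to what has happened so far. Can the retailer obtain the desired purchases while keeping its expected expenditure within a budget, whichever profile is the true one? We show that no algorithm answers this question, although the smallest sufficient budget can be approximated as closely as one likes.

Savas, Gupta, and Topcu [1] formalized the question as the *behavior modification problem* (BMP). The agent moves in a Markov decision process (MDP), its type is one of finitely many reward functions, and incentives are added to its rewards. Their main theorem [1, Theorem 1] states that the budget question is PSPACE-hard. The reduction uses one type for each clause of a quantified Boolean formula. It leaves open whether the problem is decidable, whether it is hard for a fixed number of types, and how well it can be approximated.

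We make four contributions. First, we strengthen PSPACE-hardness to undecidability, using three types and a fixed MDP. Second, we show that two types suffice for PSPACE-hardness, whereas one type can be handled in polynomial time [1], [2]. Third, we prove that approximating the optimal cost is PSPACE-complete, with no horizon bound or discounting. Finally, we give a condition on the MDP under which the exact problem is PSPACE-complete.

**Related Work:** Incentives in MDPs have also been studied under a limited budget [3], [4] and with unknown acceptance thresholds [5]. For the BMP itself, we know of no bound stronger than that of [1].

The closest upper bounds concern multi-environment models. Brice et al. [6] prove that planning in multi-environment partially observable MDPs is PSPACE-complete for randomized policies and a finite horizon given in unary. Bovy et al. [7] classify subclasses of this problem. For multi-environment MDPs with parity objectives, Bordais and Raskin [8] approximate the value in exponential space, and in polynomial space for unary probabilities. In the BMP, the horizon is unbounded, the numbers are binary, and the principal cannot randomize. Our algorithm borrows the depth-first guessing of payoff vectors used in [6], the rounding of promised values used in [9], and recursion on a shrinking set of environments as in [10]. We combine them with the Shapley–Folkman lemma [11] and the space-efficient tree search of [12].

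The closest undecidability results concern partially observable MDPs [13] and deterministic strategies in multi-objective stochastic games [14]. The former rely on an infinite belief space, while our principal only learns a subset of the types. The latter rely on a second player and on constraints that hold with equality. Neither is available in the BMP, because small payments resolve all ties and the budget constraints turn out to be strict. Encoding words by digit expansions is familiar from undecidability proofs for self-affine sets [15], where different coordinates contract at different rates. In the BMP all types share the same transition probabilities. We obtain the required shift of digits from the density of the numbers $2^i/3^j$.

## II. Preliminaries

**Notation:** We write $\mathbb N=\{1,2,\dots\}$. Vector inequalities, including strict ones, hold in every coordinate. The all-ones vector is $\mathbf 1$.

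### A. Markov decision processes

An MDP is a tuple $\mathcal M=(S,s_1,\mathcal A,\mathcal P)$ with a finite state set $S$, an initial state $s_1$, finite nonempty action sets $\mathcal A(s)$, and transition probabilities $\mathcal P_{s,a,s'}$. A *history* is a sequence $h=s_1a_1\dots a_{t-1}s_t$. A *policy* assigns an available action to each history. It is *stationary* if the action depends only on the last state.

### B. Incentive sequences

An *offer* at $s$ is a vector $\delta\in\mathbb R_{\ge0}^{\mathcal A(s)}$. An *incentive sequence* $\gamma$ assigns an offer to each history. As in [1], incentive sequences are not randomized. Past offers are therefore determined by the history and need not be recorded in it.

### C. Reachability

Let $B\subseteq S$ be a set of absorbing target states, and let $V(s)$ be the maximum probability of reaching $B$ from $s$. One stationary policy $\pi_0$ attains $V$ from every state [16, Lemma 10.102]. Put $Z=B\cup\{s:V(s)=0\}$. No transition leaves $Z$.

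The quantity $g(s,a)=V(s)-\sum_{s'}\mathcal P_{s,a,s'}V(s')$ is nonnegative. We call $a$ *safe* at $s$ if $g(s,a)=0$. Under any policy, telescoping gives
$$V(s_1)-\Pr(S_t\in B)=\mathbb E\sum_{j<t}g(S_j,A_j)+\mathbb E\big[V(S_t);\,S_t\notin Z\big].$$
Let $t\to\infty$. It follows that a policy reaches $B$ with probability $V(s_1)$ if and only if, almost surely, it uses only safe actions and reaches $Z$.

## III. Problem Statement

Let $\Theta$ be a set of $m$ types with reward functions $\mathcal R_\theta$. A *response* of $\theta$ to $\gamma$ is a policy $\pi$ such that, for each history $h$ ending in $s$,
$$\pi(h)\in\arg\max_{a\in\mathcal A(s)}\big[\mathcal R_\theta(s,a)+\gamma(h)(a)\big].$$
The principal pays the amount offered for the chosen action.

Following [1, Section V], ties are resolved against the principal. Thus $\gamma$ is *feasible* if every response of every type reaches $B$ with probability $V(s_1)$. Its *cost* is the supremum of the expected total payment over all types and responses. We write $\mathrm{OPT}$ for the infimum of the costs of feasible sequences.

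**Problem 1 (BMP, decision version [1]).** Given $\mathcal M$, $B$, $(\mathcal R_\theta)_{\theta\in\Theta}$, and $N\in\mathbb N$, decide whether some feasible incentive sequence has cost at most $N$.

**Problem 2 (Approximate BMP).** Given $\mathcal M$, $B$, $(\mathcal R_\theta)_{\theta\in\Theta}$, and $\epsilon>0$, compute a rational number within $\epsilon$ of $\mathrm{OPT}$.

All input numbers are rational and written in binary. We let $D$ be the product of the denominators of all rewards and transition probabilities.

## IV. Summary of the Results

The table compares our results with those of [1].

| Problem | Bound in [1] | This paper |
|---|---|---|
| BMP | PSPACE-hard | $\Sigma^0_1$-complete (Theorem 1) |
| BMP, three types, fixed MDP | none | $\Sigma^0_1$-complete (Theorem 1) |
| BMP, two types | none | PSPACE-hard (Theorem 2) |
| Approximate BMP | none | PSPACE-complete (Theorems 3, 4) |
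| BMP, no random transition on a cycle | PSPACE-hard | PSPACE-complete (Theorem 5) |

Here $\Sigma^0_1$ is the class of recursively enumerable sets, and completeness for it is under many-one reductions.

## V. Agent Responses and Least Incentives

In this section we replace real-valued offers by finitely many choices at each history. We then show that the budget constraint of Problem 1 is a strict inequality on $\mathrm{OPT}$.

### A. Responses at one stage

**Definition 1.** Let $s\notin Z$ and $\emptyset\ne K\subseteq\Theta$. A map $r:K\to\mathcal A(s)$ is a *pattern* at $(s,K)$ if its values are safe and some offer $\delta$ satisfies all of the following inequalities strictly:
$$\mathcal R_\theta(s,r(\theta))+\delta(r(\theta))\ \ge\ \mathcal R_\theta(s,a)+\delta(a)\qquad(\theta\in K,\ a\ne r(\theta)).\tag{1}$$

A pattern assigns the same action to types whose rewards at $s$ coincide. The next lemma is a standard property of difference constraints.

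**Lemma 1.** For a pattern $r$, the offers satisfying (1) have a coordinatewise least element $\delta_r$. Its entries are multiples of $1/D$, and it is a limit of offers satisfying (1) strictly. Patterns can be recognized, and $\delta_r$ computed, in polynomial time.

*Proof:* Each constraint has the form $\delta(a')\ge\delta(a)+c$, with $c$ a multiple of $1/D$. Such constraints are preserved by coordinatewise infima and by rounding down to multiples of $1/D$. This gives $\delta_r$ and the form of its entries. On the segment from $\delta_r$ to a strict solution, every point other than $\delta_r$ is a strict solution. Both computational tasks are linear programs. ∎

Define $c_r\in\mathbb R_{\ge0}^\Theta$ by $c_r(\theta)=\delta_r(r(\theta))$ for $\theta\in K$, and $c_r(\theta)=0$ otherwise.

### B. Plans

**Definition 2.** A *plan* from $(s,K)$ is a possibly infinite tree whose nodes $n$ have labels $(s_n,K_n)$, with $(s,K)$ at the root. Nodes with $s_n\in Z$ are leaves. Every other node carries a pattern $r_n$ at $(s_n,K_n)$. For each $a\in r_n(K_n)$ and each $s'$ with $\mathcal P_{s_n,a,s'}>0$, it has a child $n'$ with label $(s',r_n^{-1}(a))$ and edge probability $p_{n'}=\mathcal P_{s_n,a,s'}$.

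The *weight* $w_n$ is the product of the edge probabilities from the root to $n$. A type that follows the patterns visits $n$ with probability $w_n$ if it belongs to $K_n$, and never visits $n$ otherwise. Hence, if no node of a set $E$ is an ancestor of another,
$$\sum_{n\in E:\ \theta\in K_n}w_n\le1\quad\text{for each }\theta,\qquad\text{and so}\qquad\sum_{n\in E}w_n\le m.\tag{2}$$

A plan is *proper* if every type in $K$ reaches a leaf almost surely. Its *cost vector* is $J=\sum_n w_nc_{r_n}$, summed over the internal nodes. Let $C(s,K)\subseteq\mathbb R^\Theta_{\ge0}$ be the set of finite cost vectors of proper plans from $(s,K)$.

Let $\Delta$ be the difference between the largest and smallest rewards, and put $H=\lceil\Delta+1\rceil\,|S|\,D^{|S|}$.

**Lemma 2.** Every set $C(s,K)$ contains a vector $J\le H\mathbf 1$.

*Proof:* Offering $\Delta+1$ for the action of $\pi_0$, and nothing for other actions, makes that action uniquely optimal for all types. The resulting constant patterns form a proper plan. From every state, $\pi_0$ reaches $Z$ within $|S|$ steps with probability at least $D^{-|S|}$. The expected number of payments is therefore at most $|S|D^{|S|}$. ∎

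**Lemma 3.** We have $\mathrm{OPT}=\inf\{\max_\theta J(\theta):J\in C(s_1,\Theta)\}$. Moreover, the answer to Problem 1 is yes if and only if $\mathrm{OPT}<N$.

*Proof:* Take a proper plan with cost vector $J$, and let $\eta>0$. At a node of depth $t\ge0$ with pattern $r$, make an offer that satisfies (1) strictly and is within $\eta2^{-t-1}$ of $\delta_r$ in every coordinate. Offer nothing at other histories. Every response follows the plan until it reaches $Z$. The sequence is thus feasible and costs at most $\max_\theta J(\theta)+\eta$.

Conversely, let $\gamma$ be feasible with finite cost. Let all types break ties in favor of the smallest payment, and then by a fixed order on actions. Consider the histories, stopped at $Z$, that some type generates with positive probability. Label each with its last state and the set of types that generate it.

At such a history outside $Z$, let $\delta$ be the offer and $r$ the map of chosen actions. Adding small bonuses that decrease along the common tie-breaking order makes (1) strict. By feasibility, the values of $r$ are safe and all types reach $Z$ almost surely. We obtain a proper plan, with some cost vector $J$.

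For small $\eta>0$, depending on the history, the offer $(1-\eta)\delta$ still satisfies (1). Strict inequalities persist, and in a tie the chosen action loses no more than its competitor. Hence $\delta_r\le(1-\eta)\delta$, so passing to $\delta_r$ strictly reduces every positive payment. For each $\theta$, it follows that $J(\theta)$ is either zero or strictly less than the cost of $\gamma$.

The two constructions prove the formula. The second also shows that a cost of at most $N$, where $N\ge1$, implies $\mathrm{OPT}<N$. The reverse implication holds by the definition of $\mathrm{OPT}$. ∎

## VI. Complexity of Behavior Modification

### A. Encoding signed costs by agent types

Payments are nonnegative, but our reductions need quantities that can cancel. The following model supplies them.

**Definition 3.** A *stopping model* has finitely many states and an initial state. Each state has its own finite nonempty set of actions. An action $e$ incurs a vector $\kappa(e)\in\mathbb Q^m$, stops the process with rational probability $\ell(e)\ge1/2$, and otherwise moves to states with specified rational probabilities. For a deterministic history-dependent policy $\sigma$, let $F(\sigma)$ be the expected sum of the incurred vectors.

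**Lemma 4.** From a stopping model one can construct, in polynomial time, an instance of Problem 1 with $m$ types whose answer is yes if and only if $F(\sigma)<0$ for some $\sigma$. The MDP and its target set do not depend on $\kappa$. Every policy reaches an absorbing state in at most three steps in expectation.

*Proof:* Let $N$ be the least integer greater than $2\max_{e,i}|\kappa_i(e)|$, and put
$$f_i(e)=N+\kappa_i(e)/\ell(e)\in(0,2N).$$
Keep the states and actions of the model, with reward zero for all types. Redirect the stopping probability of $e$ to a new state $t_e$, with actions $0,1,\dots,m$. Action $0$ leads to an absorbing failure state, and the other actions lead to an absorbing target. At $t_e$, type $i$ has reward $0$ for action $0$, reward $-f_i(e)$ for action $i$, and reward $-2N$ for all other actions.

We have $V=1$ except at the failure state. At the original states, the patterns are exactly the constant maps, and their least offers are zero.

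At $t_e$, action $0$ is unsafe. Comparing with that action in (1) shows that every pattern pays type $i$ at least $f_i(e)$. The pattern $r(i)=i$ attains all these bounds at once. Indeed, for every $\eta>0$, the offer with $\delta(0)=0$ and $\delta(i)=f_i(e)+\eta$ satisfies (1) strictly.

A plan therefore consists of a policy $\sigma$ and a choice of patterns at the states $t_e$, and every plan is proper. Let $x_e$ be the expected number of uses of $e$ under $\sigma$. The process stops almost surely, so $\sum_e x_e\ell(e)=1$. With the cheapest patterns, the cost for type $i$ is
$$\sum_e x_e\ell(e)f_i(e)=N+F_i(\sigma).$$
Lemma 3 gives the equivalence. Finally, $\sum_e x_e\le2$, and one further step is taken at a state $t_e$. ∎

### B. Complexity results

Our main result concerns exactly the decision problem of [1, Theorem 1].

**Theorem 1.** Problem 1 is $\Sigma^0_1$-complete, and hence undecidable. This holds with three types and a fixed MDP and target set, so that only the rewards and $N$ vary. In this MDP, every policy reaches an absorbing state in at most three steps in expectation.

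The proof, given in the Appendix, reduces the halting problem. The first transition selects one of two branches at random. On one branch, the principal writes two numbers whose digits describe a proposed computation. On the other, it chooses a scale and a shift. All three types stay within budget only if the second number is a shifted copy of the first, which forces the computation to be correct. The types have identical rewards until the last step. The difficulty therefore comes entirely from balancing their expected payments.

For two types we use the *target discounted-sum problem* [17]. Given rationals $\lambda\in(0,1)$ and $t$, it asks whether $t=\sum_{i\ge0}d_i\lambda^i$ for some digits $d_i\in\{0,1\}$. Its decidability is open [17], [18].

**Theorem 2.** With two types, Problem 1 is PSPACE-hard, and the complement of the target discounted-sum problem reduces to it in polynomial time.

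The last lower bound applies to approximation. It adapts the reductions of [1] and [19], with penalties large enough that an exponentially unlikely branch creates a constant gap.

**Theorem 3.** It is PSPACE-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1$, even if the only cycles of the MDP are the loops at absorbing states.

Theorems 2 and 3 are also proved in the Appendix.

## VII. An Approximation Algorithm for Behavior Modification

**Theorem 4.** Problem 2 can be solved in polynomial space.

The algorithm guesses the nodes of a plan whose weight exceeds a small threshold. Below these nodes it allows convex combinations of plans, which can be tested through weighted sums of costs. The Shapley–Folkman lemma then removes the convex combinations at little expense.

We use two known facts.

* **Stochastic shortest paths** [20], [21]. Suppose that a finite MDP has nonnegative rational costs and a terminal set that can be reached almost surely from every state. The least expected cost among policies that reach this set almost surely is attained by a stationary deterministic policy, and is computable in polynomial time.
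* **Shapley–Folkman lemma** [11]. For finitely many nonempty sets $X_i\subseteq\mathbb R^m$, every point of $\sum_i\operatorname{conv}X_i$ can be written as $\sum_ix_i$, where $x_i\in\operatorname{conv}X_i$ for all $i$, and $x_i\in X_i$ for all but at most $m$ indices.

Fix the parameters
$$\eta=\frac1{\lceil5/\epsilon\rceil},\quad \tau=\frac{\eta}{mH},\quad \Lambda=\frac{2(|S|+1)mD}{\tau},\quad \xi=\frac\tau\Lambda,\quad \bar u=\frac{(H+1)D}{\tau}+1,\quad L=\frac{m\bar u}{\eta}.$$
All have polynomial bit length, and $\Lambda$, $1/\xi$, $\bar u$, and $L$ are integers.

### A. Weighted costs

For $y\in[0,1]^\Theta$, let $W_y(s,K)=\inf\{y\cdot J:J\in C(s,K)\}$. By Lemma 2, $0\le W_y\le mH$.

**Lemma 5.** For rational $y$, one can compute in polynomial space a number $\widetilde W_y(s,K)$ with $W_y(s,K)-\eta\le\widetilde W_y(s,K)\le W_y(s,K)$.

*Proof:* Fix $K$, and define a shortest path problem on $S$ that terminates at $Z$. At $s\notin Z$, one may play the action of a constant pattern $r$, at cost $y\cdot c_r$. If there is a nonconstant pattern at $(s,K)$, one may instead terminate at cost
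$$\min_{r\text{ nonconstant}}\Big[y\cdot c_r+\sum_{a\in r(K)}\sum_{s'}\mathcal P_{s,a,s'}\,W_y(s',r^{-1}(a))\Big].\tag{3}$$

The optimal values of this problem are $W_y(\cdot,K)$. In one direction, follow a proper plan of finite cost until its first nonconstant pattern, and terminate there. This policy terminates almost surely and costs at most $y\cdot J$. In the other direction, take an optimal stationary policy. Replace each termination outside $Z$ by a minimizing pattern in (3), followed by nearly optimal plans, one for each label. The result is a proper plan with a finite cost vector, whose weighted cost is arbitrarily close to the optimum.

We compute these values by recursion on $|K|$. Enumerate the maps in (3) one at a time, obtain the values for smaller sets recursively, and solve the shortest path problem. Round its values down to multiples of $\eta/(2m)$. The recursion has depth at most $m$, and each level uses polynomial space.

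All errors are downward. A termination cost is paid at most once, so lowering these costs by at most some amount lowers the optimum by at most that amount. A nonconstant pattern partitions $K$ into at least two sets $K_a$, for which $\sum_a(2|K_a|-1)\le2|K|-2$. By induction, the error for $K$ is at most $(2|K|-1)\eta/(2m)<\eta$. ∎

Say that $u\in[0,\bar u]^\Theta$ *passes* at $(s,K)$ if
$$y\cdot u\ge\widetilde W_y(s,K)\qquad\text{for all }y\in\{0,1/L,\dots,1\}^\Theta.$$
For rational $u$, this can be tested in polynomial space.

**Lemma 6.** If $u\ge J$ for some $J\in C(s,K)$, then $u$ passes. If $u$ passes, then some $x\in\operatorname{conv}C(s,K)$ satisfies $x\le u+3\eta\mathbf 1$.

*Proof:* The first claim follows from $\widetilde W_y\le W_y$. For the second, take any $y\in[0,1]^\Theta$ and round it up to a grid point $y'$. Cost vectors are nonnegative, so
$$W_y\le W_{y'}\le y'\cdot u+\eta\le y\cdot u+2\eta.$$
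Suppose that $\operatorname{conv}C(s,K)$ misses the open convex set $\{x:x<u+3\eta\mathbf 1\}$. A separating hyperplane has a nonnegative normal $y$, which we scale to have coordinate sum one. Then $W_y\ge y\cdot u+3\eta$, a contradiction. ∎

### B. Certificates

A *certificate* is a tree with at most $\Lambda$ nodes and root label $(s_1,\Theta)$. Its internal nodes carry patterns and have children as in Definition 2. Its leaves may have states outside $Z$, and such leaves are called *open*. Each node also carries a number $\hat w_n\in[0,1]$ and a vector $u_n\in[0,\bar u]^\Theta$. All these numbers are multiples of $\xi$, and they satisfy the following conditions.

1. The root has $\hat w=1$, and $\hat w_{n'}\ge p_{n'}\hat w_n$ for each child $n'$ of $n$.
2. For each internal node $n$ and each $\theta\in K_n$,
$$u_n(\theta)\ge c_{r_n}(\theta)+\sum_{n'\text{ child of }n,\ \theta\in K_{n'}}p_{n'}\,u_{n'}(\theta).\tag{4}$$
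3. At each open leaf, $\hat w_n\le2\tau$ and $u_n$ passes at $(s_n,K_n)$.

The *value* of a certificate is the largest coordinate of $u_{\mathrm{root}}$.

**Lemma 7.** Every certificate has value at least $\mathrm{OPT}-5\eta$, and some certificate has value at most $\mathrm{OPT}+2\eta$.

*Proof:* Consider a certificate with set of open leaves $E$. Its true weights satisfy $w_n\le\hat w_n$. Let $J^0=\sum_nw_nc_{r_n}$, summed over its internal nodes. For $n\in E$, Lemma 6 gives $x_n\in\operatorname{conv}C(s_n,K_n)$ with $x_n\le u_n+3\eta\mathbf 1$. The vector $x_n$ vanishes outside $K_n$. Iterating (4) and using (2), we obtain
$$J^0+\sum_{n\in E}w_nx_n\le u_{\mathrm{root}}+3\eta\mathbf 1.$$

Apply the Shapley–Folkman lemma to the sets $w_nC(s_n,K_n)$. Without changing the sum, we may then assume that $x_n\in C(s_n,K_n)$ at all but at most $m$ open leaves, and that $x_n\ge0$ at the exceptions. Attach a proper plan of cost $x_n$ at each nonexceptional leaf, and the plan of Lemma 2 at each exception. The exceptions add at most $m\cdot2\tau H=2\eta$ to each coordinate. We obtain a proper plan of cost at most $u_{\mathrm{root}}+5\eta\mathbf 1$, which proves the first claim.

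For the second claim, take a proper plan with $J\le(\mathrm{OPT}+\eta)\mathbf 1\le(H+1)\mathbf 1$. Call a node *unary* if it has exactly one child. That child has the same type set and weight. Properness excludes an infinite chain of unary nodes. In every maximal such chain, delete the segments between repeated states. This preserves properness and does not increase costs. We may thus assume that each chain has at most $|S|$ nodes.

Starting from the root, expand a node exactly when its state is outside $Z$ and its weight is at least $\tau$. Every node obtained has weight at least $\tau/D$. By (2), each finite-depth truncation of this tree has at most $mD/\tau$ leaves. It has fewer branching nodes than leaves, and each leaf or branching node is preceded by at most $|S|$ consecutive unary nodes. So every truncation has at most $\Lambda$ nodes, and the same holds for the whole tree.

Let $J^n$ be the cost vector of the subplan rooted at $n$. Since $w_nJ^n\le J$, its coordinates are at most $(H+1)D/\tau$. At the leaves, define $u_n$ by rounding $J^n$ up to multiples of $\xi$. At internal nodes, round up the right side of (4), and set coordinates outside $K_n$ to zero. Define $\hat w$ from the root downward by rounding up in condition 1.

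A path has at most $\Lambda$ nodes, and $\Lambda\xi=\tau$. Hence $u_n\le J^n+\tau\mathbf 1\le\bar u\mathbf 1$ and $\hat w_n\le w_n+\tau$. Open leaves have $w_n<\tau$, and their vectors pass by Lemma 6. We have constructed a certificate of value at most $\mathrm{OPT}+\eta+\tau\le\mathrm{OPT}+2\eta$. ∎

### C. Searching for a certificate

*Proof of Theorem 4:* By Lemma 7, it suffices to find the least value of a certificate. We test nondeterministically whether there is a certificate of value at most a given number.

Guess the data at the root, and give the root a size allowance of $\Lambda$. At a node, either declare it a leaf and check condition 3 if it is open, or guess a pattern and the data of its at most $m|S|$ children. In the latter case, check conditions 1 and 2. Also guess positive integer allowances for the children, with sum smaller than the node's allowance.

Verify recursively all children except one of largest allowance. Then overwrite the current node by that remaining child and continue. Every nested call at least halves the allowance, so the stack has depth $O(\log\Lambda)$. Each frame uses polynomial space.

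Savitch's theorem makes the test deterministic in polynomial space. Binary search over the multiples of $\xi$ in $[0,\bar u]$ then finds the least value. ∎

## VIII. A Sufficient Condition for Exact Solvability

Call a transition *random* if its probability lies strictly between $0$ and $1$.

**Theorem 5.** If no random transition lies on a cycle of the MDP, then $\mathrm{OPT}$ is rational and computable in polynomial space. On these instances, Problem 1 is PSPACE-complete.

*Proof:* Each random transition leaves a strongly connected component, so a path contains at most $|S|$ of them. Thus all weights in a plan are multiples of $D^{-|S|}$. By Lemma 1, all finite cost coordinates are multiples of $D^{-|S|-1}$, and by Lemma 3 so is $\mathrm{OPT}$. Theorem 4 with $\epsilon=D^{-|S|-1}/3$ determines it exactly. Lemma 3 then decides Problem 1. Hardness follows from Theorem 3 with $N=1$. ∎

The MDPs in the PSPACE-hardness reduction of [1] satisfy this condition. The lower bound of that paper is therefore tight for this class.

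## IX. Conclusions and Future Directions

We showed that the budget question for sequential incentive design is undecidable with three types, while approximating the optimal cost is PSPACE-complete. Undecidability requires random transitions on cycles, but it holds on a fixed MDP with at most three expected steps.

Two questions remain. We do not know whether the problem is decidable with two types. By Theorem 2, a positive answer would settle the target discounted-sum problem. Also, Problem 1 is equivalent to $\mathrm{OPT}<N$, and our results do not settle the decidability of the different question $\mathrm{OPT}\le N$.

## Appendix

This appendix proves Theorems 1–3. We first express halting as an inequality between two numbers.

Fix a deterministic Turing machine $\mathcal U$ with a $\Sigma^0_1$-complete halting problem. We assume that it has one right-infinite tape, never moves off the left end, and starts in a nonhalting state. A *configuration* is a finite word of tape symbols, exactly one of which is marked with a machine state. Write $c'\vdash c$ if the two configurations have the same length and one step of $\mathcal U$ turns $c'$ into $c$. Let $\square$ be the blank symbol. Then $\mathcal U$ halts from an initial configuration $z$ if and only if there are $n\ge0$ and $l\ge1$ with
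$$z\square^n\vdash c_1\vdash\dots\vdash c_l,\qquad c_l\text{ halting}.$$

Identify the marked symbols, the unmarked symbols, and a separator $\#$ with the digits $1,\dots,d$. Put $b=2d+1$. For a word $w$ over $\{0,\dots,d\}$, let $[w]$ be its value in base $b$, most significant digit first.

Let $\mathcal L$ consist of all pairs
$$u=\square^n\#\;c_1\#\cdots c_l\#,\qquad v=0^{n+1}\;c'_0\#\cdots c'_{l-1}\#,$$
where $n\ge0$, $l\ge1$, $c'_{i-1}\vdash c_i$ for $1\le i\le l$, and $c_l$ is halting. The two words have equal length, and each $c'_{i-1}$ is aligned with $c_i$. The relation $\vdash$ can be checked by a finite automaton that reads both configurations together. Hence $\mathcal L$ is a regular language over pairs of digits. It does not depend on $z$, and it does not require $c'_i=c_i$.

**Lemma 8.** The machine $\mathcal U$ halts from $z$ if and only if there are $(u,v)\in\mathcal L$ and an integer $k\ge0$ such that
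$$\big|[v]-b^{-k}[zu]\big|<\tfrac12.\tag{5}$$

*Proof:* The fractional part of $b^{-k}[zu]$ is less than $d/(b-1)=1/2$. Thus (5) is equivalent to $[v]=\lfloor b^{-k}[zu]\rfloor$. This says that deleting the last $k$ digits of
$$zu=z\square^n\#c_1\#\cdots c_l\#$$
leaves $c'_0\#\cdots c'_{l-1}\#$. In that case, comparing separators gives $c'_0=z\square^n$ and $c'_i=c_i$ for $1\le i<l$. These configurations form a halting computation. Conversely, a halting computation gives such a pair with $k=|c_l|+1$. ∎

**Proof of Theorem 1:** By Theorem 4, we can compute numbers $o_j$ within $2^{-j}$ of $\mathrm{OPT}$. By Lemma 3, the answer to Problem 1 is yes exactly when $o_j+2^{-j}<N$ for some $j$. So the problem belongs to $\Sigma^0_1$.

For hardness, we construct a three-dimensional stopping model from $z$. We label each action by a triple $(X,Y,G)$, which stands for the vector
$$\kappa=(X,\ -X+Y-G,\ -X-Y-G).$$
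Let $\overline X,\overline Y,\overline G$ be the expected totals of the labels under a policy $\sigma$. Then
$$F(\sigma)<0\iff\overline X<0\ \text{ and }\ -\overline X+|\overline Y|<\overline G.\tag{6}$$

Fix a complete deterministic finite automaton for $\mathcal L$. The model consists of its states and four further states: *start*, $\alpha$, $\beta$, and $\beta'$. The actions are listed below. The process stops with the probability not listed, which is always at least $1/2$.

| State | Action | $(X,Y,G)$ | Continuation |
|---|---|---|---|
| start | split | $(0,0,0)$ | $\alpha$ and $\beta$, each with probability $1/4$ |
| $\alpha$ | wait | $(0,0,0)$ | $\alpha$, with probability $1/2$ |
| $\alpha$ | begin | $([z]/2,0,0)$ | initial automaton state, with probability $1/2$ |
| automaton state | digit pair $(a,a')$ | $(a/b,a'/b,0)$ | successor on $(a,a')$, with probability $1/b$ |
| accepting state | accept | $(0,0,1/2)$ | none |
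| $\beta$ | wait | $(0,0,0)$ | $\beta$, with probability $1/3$ |
| $\beta$ | begin | $(-1/3,0,0)$ | $\beta'$, with probability $1/3$ |
| $\beta'$ | shift | $(0,0,0)$ | $\beta'$, with probability $1/b$ |
| $\beta'$ | finish | $(0,-1,0)$ | none |

After the split, every action has at most one successor. A policy therefore amounts to two independently chosen action sequences, one from $\alpha$ and one from $\beta$.

Condition (6) requires $\overline G>0$, so the first sequence must end with *accept*. It thus waits some number $i\ge0$ of times, begins, and spells a pair $(u,v)\in\mathcal L$ of some length $T$. Condition (6) also requires $\overline X<0$, so the second sequence must begin after some number $j\ge0$ of waits. It then shifts $k$ times and finishes, or it shifts forever. In the latter case we put $k=\infty$ and $b^{-k}=0$.

For a policy of this form, the automaton is entered with probability $p=2^{-i-3}$, and $\beta'$ is entered with probability $q=3^{-j-1}/4$. Summing the labels gives
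$$\overline X=pb^{-T}[zu]-q,\qquad\overline Y=pb^{-T}[v]-qb^{-k},\qquad\overline G=\tfrac12pb^{-T}.$$
Put $\rho=qb^T/p=b^T2^{i+1}/3^{j+1}$. After division by $pb^{-T}$, condition (6) becomes
$$\rho>[zu]\qquad\text{and}\qquad(\rho-[zu])+\big|[v]-b^{-k}\rho\big|<\tfrac12.\tag{7}$$

Suppose that (7) holds. Since $b^{-k}\le1$,
$$\big|[v]-b^{-k}[zu]\big|\le\big|[v]-b^{-k}\rho\big|+b^{-k}(\rho-[zu])<\tfrac12.$$
As $[v]\ge1$, the number $k$ is finite. By Lemma 8, $\mathcal U$ halts from $z$.

Conversely, suppose that $\mathcal U$ halts, and take $(u,v)$ and $k$ satisfying (5). By continuity, (7) holds for all $\rho$ in some nonempty open interval with left endpoint $[zu]$. Since $\log2/\log3$ is irrational, every tail of the sequence $(i\log2)_{i\ge1}$ is dense modulo $\log3$. Hence the numbers $2^{i+1}/3^{j+1}$ with $i,j\ge0$ are dense in $(0,\infty)$. Some choice of $i$ and $j$ therefore satisfies (7).

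Thus $\mathcal U$ halts from $z$ if and only if $F(\sigma)<0$ for some $\sigma$. Only one label depends on $z$, and no transition probability does. Lemma 4 now gives the theorem. ∎

**Definition 4 (Automata intersection).** Given complete deterministic finite automata $A_0,\dots,A_n$ over $\{0,1\}$, with $n\ge1$, decide whether they accept a common word. This problem is PSPACE-complete [22].

**Proof of Theorem 2:** By Lemma 4, it suffices to construct two-dimensional stopping models.

We first reduce automata intersection. Put
$$b=2\cdot3^n+1,\qquad\mu_j=3^{j-1}\quad(1\le j\le n),\qquad\mu_0=-\sum_{j=1}^n\mu_j.$$
A label $(X,G)$ stands for $\kappa=(X-G,-X-G)$, so that $F(\sigma)<0$ means $|\overline X|<\overline G$.

The first action has label $(0,0)$ and enters the initial state of each automaton with probability $p=1/(2n+2)$. In $A_j$, a letter $a\in\{0,1\}$ has label $(a\mu_j,0)$ and moves to the successor state with probability $1/b$. Accepting states also allow the letter $2$, which stops surely. Its label is $(2\mu_j,0)$ for $j\ge1$, and $(2\mu_0,1/2)$ for $j=0$.

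A policy chooses a sequence $(a_{j,t})_{t\ge0}$ for each automaton. We pad it with zeros after a letter $2$. Then
$$\overline X=p\sum_{t\ge0}b^{-t}e_t,\qquad e_t=\sum_{j=1}^n3^{j-1}(a_{j,t}-a_{0,t}).$$
Each $e_t$ is an integer with $|e_t|<3^n$. By uniqueness of ternary expansions, $e_t=0$ exactly when all letters at position $t$ agree.

A common accepted word, followed by $2$, gives $\overline X=0<\overline G$. Conversely, suppose that $|\overline X|<\overline G$. Then $a_{0,T}=2$ for some $T$, and $\overline G=pb^{-T}/2$. If the first nonzero $e_t$ had $t\le T$, we would get
$$|\overline X|\ge pb^{-t}\Big(1-\frac{3^n}{b-1}\Big)=\tfrac12pb^{-t}\ge\overline G.$$
So all sequences agree through position $T$, and the automata accept a common word.

Now consider a target discounted-sum instance $(\lambda,t)$. All digit sums lie in $I=[0,1/(1-\lambda)]$, and they fill $I$ if $\lambda\ge1/2$. We may thus assume that $\lambda<1/2$ and $t\in I$. Put $\zeta=\lambda/(1-\lambda)<1$. The intervals $\lambda I$ and $1+\lambda I$ are disjoint, and their complement in $I$ is $(\zeta,1)$. Iterating this subdivision shows that $t$ is not a digit sum exactly when some finite, possibly empty, word $d_0\dots d_{k-1}$ satisfies
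$$x+\lambda^k\zeta<t<x+\lambda^k,\qquad\text{where }x=\sum_{i<k}d_i\lambda^i.\tag{8}$$

Let the first action incur $(-t/2,t/2)$ and enter a second state with probability $1/2$. At that state, a digit $d\in\{0,1\}$ incurs $(d,-d)$ and stays with probability $\lambda$. A finishing action incurs $(\zeta,-1)$ and stops surely. A policy that never finishes has $F_1+F_2=0$. A policy that finishes after $k$ digits has
$$F=\tfrac12\big(x+\lambda^k\zeta-t,\ \ t-x-\lambda^k\big).$$
Thus some policy has $F<0$ if and only if (8) holds for some word. ∎

**Definition 5 (QSAT).** Given a fully quantified Boolean formula in prenex conjunctive normal form, with variables $x_1,\dots,x_n$ quantified in this order, decide whether it is true. This problem is PSPACE-complete.

**Proof of Theorem 3:** We reduce QSAT, using one type for each clause. The states are $s_1,\dots,s_n$, the pairs $(i,a)$ with $1\le i\le n$ and $a\in\{0,1\}$, an absorbing target, and an absorbing failure state $s_{n+1}$.

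If $x_i$ is existential, then $s_i$ has two actions, leading to $(i,0)$ and $(i,1)$. If $x_i$ is universal, then $s_i$ has one action, which selects these states with equal probability. All these actions have reward zero.

At $(i,a)$, the action *continue* leads to $s_{i+1}$ and has reward zero. The action *exit* leads to the target. Its reward is $1$ for types whose clause contains a literal made true by $x_i=a$, and $-2^n$ for all other types. The only unsafe action is *continue* at $i=n$.

Suppose that the formula is true. Choose the existential values by a winning strategy. At each state $(i,a)$, use the response to the zero offer. Every type exits at the first literal that satisfies its clause, so no type continues at $i=n$. This is a proper plan of cost zero, and $\mathrm{OPT}=0$.

Suppose that the formula is false, and fix a proper plan. We descend from its root while maintaining two properties: the remaining quantified formula is false, and the type set contains every clause not yet satisfied. At $s_i$ the pattern is constant, because all types have the same rewards. If $x_i$ is existential, we follow the plan. If $x_i$ is universal, we choose a child for which the remaining formula is false.

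At $(i,a)$, at least one clause is still unsatisfied by the first $i$ values. All such clauses have the same rewards at this state, so the pattern assigns them the same action. If it is *continue*, we follow them. Since *continue* is unsafe at $i=n$, they are eventually assigned *exit*. By (1), each is then paid at least $2^n$, at a node of weight at least $2^{-n}$. Some coordinate of the cost vector is therefore at least $1$, and Lemma 3 gives $\mathrm{OPT}\ge1$. ∎
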